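# The Exact Error Floor of Cross-Gradient Aggregation for Decentralized Learning from Non-IID Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In Cross-Gradient Aggregation (CGA; Esfandiari et al., 2021), each of $N$ agents projects its gradient onto the directions that conflict with none of its neighbors' gradients. The known convergence theorem assumes that the projection changes the gradient by at most $\epsilon$, and it yields convergence only when $\epsilon$ shrinks with the number of iterations $K$. We remove this assumption. On every connected graph, for smooth non-convex objectives, CGA with a constant step size approaches an explicit error level at rate $\mathcal O(1/K)$. With exact gradients, the worst-case floor of the squared gradient norm equals $(N/\gamma-1)\delta^2$, where $\gamma$ is the domination number of the graph and $\delta^2$ measures data heterogeneity. No conflict-free aggregation rule has a smaller floor. With gradient variance $\sigma^2$, on a vertex-transitive graph of degree $n-1$, the floor is of order $\min\{\epsilon^2,\ \delta^2N/\gamma+\sigma^2n/\log n\}$. The main tool is a sharp inequality between cone projections and dominating sets.

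## 1. Introduction

In distributed learning, several agents train one model from data that they hold separately. Decentralized methods do this through messages between neighbors in a graph. Their behavior depends on the graph and on how much the local data distributions differ.

**Decentralized learning:** Gossip averaging combined with SGD attains the rate $\mathcal O(1/\sqrt{NK})$ on smooth non-convex problems (Lian et al., 2017). Yu et al. (2019) extend this to momentum. Lu and De Sa (2021) obtain the optimal complexity up to a logarithm, and Takezawa et al. (2023) give a momentum method whose rate does not depend on heterogeneity.

**Handling non-IID data:** Esfandiari et al. (2021) introduced CGA, which resolves conflicts between neighbors with the quadratic program (QP) of Lopez-Paz and Ranzato (2017). Their main theorem assumes a mean squared projection error of at most $\epsilon^2$. Its bound contains a term of order $\epsilon^2/\alpha$ for step size $\alpha$, and the resulting rate requires $\epsilon=\mathcal O(1/\sqrt K)$. However, $\epsilon$ is fixed by the data and the graph. Aketi et al. (2022) replace the QP by an average.

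The projection error can also be treated as a gradient bias. Analyses of biased gradients give a floor of order $\epsilon^2$, both on one machine (Ajalloeian and Stich, 2020) and on networks (Xu et al., 2026). They still need the bias bound as an input.

**Conflict-free aggregation:** On a complete graph with a common model, the average CGA direction is the UPGrad direction of Quinton and Rey (2024). That paper and Hu et al. (2026) prove Pareto-type guarantees for centralized projection rules. It is known that conflict-resolving rules can stop away from stationary points of the average loss (Liu et al., 2021), and that sampling noise biases them (Fernando et al., 2022). We know of no earlier work that determines the size of these effects on a graph.

**Table 1.** Error floors for the squared gradient norm. Here $\chi=N/\gamma-1$, and $\nu=n/(1+\ln n)$ for a graph of degree $n-1$.

| Analysis | Needs $\epsilon$ | Floor |
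|---|---|---|
| CGA (Esfandiari et al., 2021) | Yes | Contains a term of order $\epsilon^2/\alpha$ |
| Biased momentum tracking (Xu et al., 2026) | Yes | $\mathcal O(\epsilon^2)$ |
| CGA, every graph, $\sigma=0$ (this paper) | No | Exactly $\chi\delta^2$ |
| CGA, every graph (this paper) | No | $\mathcal O(\chi(\delta^2+\sigma^2))$, tight for $\sigma\le\delta$ |
| CGA, vertex-transitive graphs (this paper) | No | $\Theta(\chi\delta^2+\nu\sigma^2)$ |

**Contributions:** We analyze CGA without changing the algorithm. (i) We prove a convergence bound on every graph with no assumption on the projection error. Its floor can be smaller than $\epsilon^2$ by a factor of order $N$. (ii) We show that the constant $N/\gamma-1$ is exact on every graph and optimal among conflict-free rules. (iii) On vertex-transitive graphs we determine the floor, up to universal constants, for all $\sigma$, $\delta$ and $\epsilon$. (iv) We find the sharp heterogeneity threshold for convergence with no floor.

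## 2. Cross-Gradient Aggregation

### 2.1 Problem Formulation

The agents are the vertices of a connected undirected graph on $[N]$, with $N\ge2$. They minimize
$$\mathcal F(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\mathbb E_{\zeta\sim\mathcal D_i}F_i(x;\zeta),\qquad x\in\mathbb R^d .$$
Let $\mathcal N(j)$ be the set of neighbors of $j$, excluding $j$. Let $\mathcal N[S]$ consist of a set $S$ and all its neighbors, and write $\mathcal N[j]=\mathcal N[\{j\}]$.

**Definition 1.** If agent $j$ holds the model $x^j$, put $g^{jl}=\nabla F_l(x^j;\zeta^{jl})$ for $l\in\mathcal N[j]$, where $\zeta^{jl}\sim\mathcal D_l$. The vector $g^{jj}$ is the *self-gradient*, and the others are *cross-gradients*.

The sample arrays of different iterations are independent and identically distributed. Samples drawn by different agents $l$ are independent. An agent may reuse one sample for all requests in an iteration, or draw separate ones.

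**Definition 2.** A set $S$ is *dominating* if $\mathcal N[S]=[N]$. The *domination number* $\gamma$ is the least size of such a set, and
$$\chi:=N/\gamma-1 .$$
For a regular graph of degree $n-1$, put $\nu:=n/(1+\ln n)$.

We use two classical bounds. Every graph without isolated vertices has $\gamma\le N/2$ (Ore, 1962), so $\chi\ge1$. A regular graph has $N/n\le\gamma\le N/\nu$ (Alon and Spencer, 2016, Chapter 1), so $\nu\le2\chi$.

### 2.2 The CGA Algorithm

All agents start from $x_0^j=x_0$ and $v_0^j=0$. Given $\alpha>0$ and $\beta\in[0,1)$, iteration $k$ computes
$$\tilde g^j_k=\arg\min\big\{\|z-g_k^{jj}\|^2:\ \langle z,g_k^{jl}\rangle\ge0\text{ for all }l\in\mathcal N(j)\big\},\tag{1}$$
$$v^j_{k+1}=\beta v^j_k-\alpha\tilde g^j_k,\qquad x^j_{k+1}=\sum_l\pi_{jl}x^l_k+v^j_{k+1}.\tag{2}$$
The optimality conditions of (1) give the Moreau decomposition
$$g^{jj}=\tilde g^j+y_j,\qquad\langle\tilde g^j,y_j\rangle=0,\qquad y_j=-\sum_{l\in\mathcal N(j)}u_{jl}\,g^{jl},\quad u_{jl}\ge0.\tag{3}$$
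In particular $\|\tilde g^j\|\le\|g^{jj}\|$. Also, $\tilde g^j$ is *conflict-free*, meaning that $\langle\tilde g^j,g^{jl}\rangle\ge0$ for every $l\in\mathcal N[j]$, including $l=j$.

## 3. Convergence Analysis for CGA

We number the assumptions as Esfandiari et al. (2021) do, and state them in the form used in their proofs.

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz, and $\Delta:=\mathcal F(x_0)-\inf\mathcal F<\infty$.

**Assumption 2.** For all $i$ and $x$:

(a) $\nabla F_i(x;\zeta)$ has mean $\nabla f_i(x)$, and $\mathbb E\|\nabla F_i(x;\zeta)-\nabla f_i(x)\|^2\le\sigma^2$.

(b) $H(x):=\frac1N\sum_l\|\nabla f_l(x)-\nabla\mathcal F(x)\|^2\le\delta^2$.

**Assumption 3.** For every agent $j$ and every model $x^j$, $\mathbb E\|\tilde g^j-g^{jj}\|^2\le\epsilon^2$.

**Assumption 4.** The matrix $\Pi=(\pi_{jl})$ is symmetric and doubly stochastic, with $\|\Pi-\frac1N\mathbf 1\mathbf 1^\top\|_2\le\sqrt\rho<1$.

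Theorems 1 and 2 do not use Assumption 3, and we write $\epsilon=\infty$ when it is dropped. A problem is *sample-smooth* if every $\nabla F_i(\cdot;\zeta)$ is $L$-Lipschitz. This optional property only improves a constant.

### 3.1 Theoretical Results

Write
$$\eta=\frac{\alpha}{1-\beta},\qquad\bar x_k=\frac1N\sum_jx_k^j,\qquad\mathcal E_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\mathcal F(\bar x_k)\|^2 .$$
We begin with the inequality behind the main theorem. Proofs are in the Appendix.

**Lemma 1.** Let $m$ and $g^{jl}$, for $j\in[N]$ and $l\in\mathcal N[j]$, be arbitrary vectors. Define $\tilde g^j$ by (1), and put
$$\phi_j=2\langle\tilde g^j,m\rangle+\|g^{jj}-m\|^2 .$$
Then $\phi_j\ge\|\tilde g^j\|^2$. Moreover, let $R\subseteq[N]$ and $0\le\tau\le1/14$ be such that $\|g^{jl}-g^{ll}\|\le\tau\|m\|$ for all adjacent $j,l\notin R$. Then
$$\sum_{j=1}^N\phi_j\ \ge\ (1-14\tau)(\gamma-|R|)\,\|m\|^2 .$$

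For exact gradients at a common point, the lemma says
$$2\sum_j\langle\tilde g^j,m\rangle\ge\gamma\|m\|^2-\sum_j\|\nabla f_j-m\|^2 .$$
So progress along $m$ can stop only if the total squared deviation from $m$ is at least $\gamma\|m\|^2$. The parameters $\tau$ and $R$ absorb noise and disagreement between models. They are needed because (1) is discontinuous in the cross-gradients.

**Theorem 1.** Let Assumptions 1, 2(a) and 4 hold. Fix $\tau\in(0,1/64]$ and suppose that
$$\eta L\le\min\Big\{\frac{\tau(1-\beta)}8,\ \frac{\tau^{3/2}(1-\sqrt\rho)}6\Big\}.\tag{4}$$
Then for every $K\ge1$,
$$\mathcal E_K\le\frac{\chi}{1-32\tau}\Big(\frac{4\Delta}{\eta K}+\bar H_K+\sigma^2+\frac{16\hat\sigma^2}{\tau^2}\Big).$$
Here $\bar H_K=\frac1K\sum_{k<K}\mathbb EH(\bar x_k)$, which is at most $\delta^2$ under Assumption 2(b). One may take $\hat\sigma=\sigma$ in general, and $\hat\sigma=0$ for sample-smooth problems.

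The admissible step size does not depend on $K$, $\sigma$ or $\delta$. The spectral gap and the momentum enter only through the step size.

The coefficient of $\sigma^2$ can be improved on vertex-transitive graphs, where any vertex can be mapped to any other by an automorphism.

**Theorem 2.** Let Assumptions 1, 2 and 4 hold on a vertex-transitive graph. If $\eta L\le\frac18\min\{1-\beta,1-\sqrt\rho\}$, then
$$\mathcal E_K\le\frac{16\nu\Delta}{\eta K}+104\,\chi\delta^2+80\,\nu\sigma^2 .$$

To cover small $\epsilon$, we record what the standard biased-gradient argument (Ajalloeian and Stich, 2020) gives for CGA. We claim no new technique for this bound.

**Proposition 1.** Let Assumptions 1–4 hold. If $\eta L\le\frac14\min\{1-\beta,1-\sqrt\rho\}$, then
$$\mathcal E_K\le\frac{2\Delta}{\eta K}+\frac{4\eta L\sigma^2}{(1-\beta)N}+\frac{12\eta^2L^2(\sigma^2+\delta^2)}{(1-\sqrt\rho)^2}+3\epsilon^2 .$$

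With $\eta$ of order $\sqrt{N/K}$ and $K$ large, this recovers the rate $\mathcal O(1/\sqrt{NK})$ of Esfandiari et al. (2021). It requires $\epsilon^2=\mathcal O(1/\sqrt{NK})$ in place of their $\epsilon^2=\mathcal O(1/K)$.

The next theorem gives the matching lower bounds.

**Theorem 3.** Fix the graph, $L>0$, and $\Pi$ as in Assumption 4. The problems below are sample-smooth and satisfy Assumptions 1–3.

(a) For every $0<t<\min\{\chi\delta^2,\epsilon^2/4\}$, there is a noiseless problem with strongly convex quadratics on $\mathbb R$ such that $\mathcal E_K=t$ for all $K$, $\alpha$ and $\beta$. This remains true if (1) is replaced by any rule that returns a conflict-free vector.

(b) Let the graph be regular and let $\sigma,\epsilon,\eta_0>0$. There is a convex problem with $d\le2$ and identical data distributions such that, for all $\beta$, all $\eta\le\eta_0$ and all $K$,
$$\mathcal E_K\ge\frac{\min\{\nu\sigma^2,\epsilon^2\}}{1200}.$$
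On this problem, $\mathcal F(\bar x_k)\to+\infty$ with probability at least $1/2$.

For a fixed graph, $\Pi$ and $L$, define the *worst-case floor*
$$\Phi(\sigma,\delta,\epsilon)=\inf_{\alpha,\beta}\ \sup\ \limsup_{K\to\infty}\mathcal E_K .$$
The supremum runs over all problems, in any dimension, that satisfy Assumptions 1–3. The symbol $\asymp$ denotes equality up to universal constant factors.

**Corollary 1.**

(a) On every graph, $\Phi(0,\delta,\infty)=(N/\gamma-1)\,\delta^2$.

(b) On every graph, $\Phi(\sigma,\delta,\epsilon)\asymp\min\{\epsilon^2,\chi\delta^2\}$ whenever $\sigma\le\delta$.

(c) On every vertex-transitive graph, $\Phi(\sigma,\delta,\epsilon)\asymp\min\{\epsilon^2,\ \chi\delta^2+\nu\sigma^2\}$ for all $\sigma,\delta,\epsilon$.

The exact constant also locates the threshold for convergence with no floor.

**Corollary 2.** Let Assumptions 1 and 4 hold with exact gradients, and suppose that $H(x)\le\kappa\|\nabla\mathcal F(x)\|^2$ for all $x$. If $\kappa\chi<1$ and (4) holds with $\tau=(1-\kappa\chi)/64$, then
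$$\mathcal E_K\le\frac{8\chi\Delta}{(1-\kappa\chi)\,\eta K}.$$
If $\kappa\chi>1$, there is such a problem on which CGA stays forever at a non-stationary point.

## 4. Results for Specific Topologies

### 4.1 CGA convergence characteristics

Table 2 evaluates Corollary 1 on three standard graphs.

**Table 2.** Worst-case floors without Assumption 3, for $N\ge4$.

| Graph | $\gamma$ | Exact floor for $\sigma=0$ | Order of the floor |
|---|---|---|---|
| Fully connected | $1$ | $(N-1)\delta^2$ | $N\delta^2+N\sigma^2/\log N$ |
| Ring | $\lceil N/3\rceil$ | $(N/\lceil N/3\rceil-1)\delta^2$ | $\delta^2+\sigma^2$ |
| Complete bipartite, equal sides | $2$ | $(N/2-1)\delta^2$ | $N\delta^2+N\sigma^2/\log N$ |

The dense graphs have the larger worst-case floors, because one dissenting agent can block many others.

### 4.2 Comparative evaluation

Theorem 1 can be much stronger than any bound with a floor of order $\epsilon^2$. Take a clique on $N/2\ge2$ vertices and attach one leaf to each. Then $\gamma=N/2$, so the noiseless worst-case floor is $\delta^2$.

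On this graph let $f_i(x)=Lx^2/2+c_ix$. Take $c_i=-\delta$ at one clique vertex and $c_i=(\sqrt N-1)\delta$ elsewhere, so that $H\le\delta^2$. At $x=0$ every clique vertex has $\tilde g^j=0$. Assumption 3 therefore forces $\epsilon^2\ge(\sqrt N-1)^2\delta^2$, which exceeds our floor by a factor of order $N$.

## 5. Conclusions

CGA can be analyzed without a bound on its projection error. Its worst-case heterogeneity floor is exactly $(N/\gamma-1)\delta^2$, the smallest possible for a conflict-free rule. On vertex-transitive graphs, sampling noise adds a floor of order $\sigma^2n/\log n$, even with IID data. The lower bounds also show that CGA cannot match, in the worst case, the floor-free guarantees of methods that do not project.

Our bounds need not match when the graph is not vertex-transitive and $\sigma$ is much larger than $\delta$. That case and the compressed variant of CGA remain open.

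## A. Appendix

### A.1 Proof of Lemma 1

We construct a random dominating set whose expected size is controlled by $\sum_j\phi_j$. Sampling a set and then adding the undominated vertices is the classical alteration method (Alon and Spencer, 2016). The two-coloring in Step 3 is the standard argument for Ore's bound.

Write $g_j=g^{jj}$ and $z_j=\tilde g^j$. By (3),
$$\phi_j=\|z_j\|^2+\|y_j-m\|^2=\|m\|^2+\|g_j\|^2-2\langle y_j,m\rangle.\tag{5}$$
This proves the first claim, and also the second when $m=0$. By scaling, assume from now on that $\|m\|=1$. Define the deficit
$$D_j=(1-7\tau-\phi_j)_+ .$$

**Step 1: an angle bound.** Suppose that $l\notin\mathcal N[R]$, $i\in\mathcal N(l)$, $a\in[-1,1]$ and $\langle g^{li},m\rangle\le a\|g^{li}\|$. We claim that
$$\langle g_i,m\rangle\le a\|g_i\|+2\tau\qquad\text{and}\qquad D_i\le(1+a)^2/4.\tag{6}$$
The first inequality follows from $\|g^{li}-g_i\|\le\tau$. For the second, orthogonality gives $\|2y_i-g_i\|=\|y_i-z_i\|=\|g_i\|$. Hence $2\langle y_i,m\rangle\le\langle g_i,m\rangle+\|g_i\|$, and (5) yields
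$$1-\phi_i\le(1+a)\|g_i\|-\|g_i\|^2+2\tau\le(1+a)^2/4+2\tau .$$

**Step 2: the neighbors of a deficient vertex.** Let $l\notin\mathcal N[R]$ have $D_l>0$. Then $\|y_l-m\|<1$, so $\langle y_l,m\rangle>0$. By (3) there is a neighbor $j$ with $g^{lj}\ne0$ and
$$\langle g^{lj},m\rangle=-b\|g^{lj}\|,\qquad 0<b\le1 .$$
By (6),
$$D_j\le(1-b)^2/4\le1/4.\tag{7}$$
We claim that if $D_l>1/2$, then
$$D_j\le\phi_l,\qquad\text{or}\qquad 2D_jD_h\le\phi_l\ \text{ for some }h\in\mathcal N(l)\setminus\{j\}.\tag{8}$$

If $\phi_l\ge1-b^2$, the first alternative follows from (7). Otherwise $\|y_l-m\|^2<1-b^2$, and so
$$2\langle y_l,m\rangle>\|y_l\|^2+b^2\ge2b\|y_l\| .$$
The function $\Lambda(v)=\langle v,m\rangle-b\|v\|$ is superadditive and positively homogeneous. We have $\Lambda(y_l)>0$ and $\Lambda(-u_{lj}g^{lj})=0$. By (3),
$$-u_{lj}g^{lj}=y_l+\sum_{h\in\mathcal N(l)\setminus\{j\}}u_{lh}g^{lh}.$$
Thus some neighbor $h\ne j$ has $\Lambda(g^{lh})<0$. For this neighbor, (6) gives $D_h\le(1+b)^2/4$.

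We now need a second bound on $D_j$. Put $c=\sqrt{2\phi_l}$, which is less than $1$ because $D_l>1/2$. By (5),
$$\|g_l-m\|\le\|z_l\|+\|y_l-m\|\le c .$$
Agent $j$ obeys the constraint $\langle z_j,g^{jl}\rangle\ge0$, so
$$-\langle z_j,m\rangle\le\langle z_j,g^{jl}-m\rangle\le(c+\tau)\|g_j\| .$$
Combining this with (5), and with (6) for $a=-b$, we get
$$\begin{aligned}1-\phi_j&=2\langle g_j,m\rangle-2\langle z_j,m\rangle-\|g_j\|^2\\&\le2(c+\tau-b)\|g_j\|-\|g_j\|^2+4\tau\\&\le(c+\tau-b)_+^2+4\tau\ \le\ (c-b)_+^2+7\tau .\end{aligned}$$
Hence $D_j\le(c-b)_+^2$. Since $c\le1$, we have $(c-b)_+(1+b)\le c$. Therefore $2D_jD_h\le c^2/2=\phi_l$, which proves (8).

**Step 3: a random dominating set.** Let $T=\{i:D_i\le1/2\}$. Properly two-color a spanning tree of each component of the subgraph induced on $T$. Every vertex of $T$ that has a neighbor in $T$ then has one of the opposite color.

Choose one of the two colors uniformly at random. Delete each vertex $i$ of that color independently with probability $2D_i$, and let $S$ be what remains of $T$. For distinct $i,h\in T$,
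$$\Pr(i\notin S)=D_i,\qquad\Pr(i\notin S,\ h\notin S)\le2D_iD_h.\tag{9}$$
Let $U=[N]\setminus\mathcal N[S\cup R]$. Then $R\cup S\cup U$ is dominating. Only vertices $l\notin\mathcal N[R]$ can lie in $U$, and there are two cases.

*Case $l\in T$.* If $D_l=0$, then $l\in S$. Otherwise (7) gives $l$ a neighbor in $T$, and hence one of the opposite color. At least one of these two vertices survives. So $l\notin U$.

*Case $l\notin T$.* Take $j$ from Step 2. Then $j\in T$ and $\Pr(l\in U)\le D_j$. Suppose that the second alternative of (8) holds. If $h\in T$, then $\Pr(l\in U)\le2D_jD_h$ by (9). If $h\notin T$, the same bound holds because $2D_h>1$. So under either alternative, $\Pr(l\in U)\le\phi_l$.

Taking the expected size of the dominating set gives
$$\gamma-|R|\le\sum_{i\in T}(1-D_i)+\sum_{l\notin T}\phi_l .$$
For $i\in T$ we have $\frac12\le1-D_i\le\phi_i+7\tau$, and therefore $(1-14\tau)(1-D_i)\le\phi_i$. Multiplying the last display by $1-14\tau$ proves the lemma. ∎

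### A.2 Proof for Theorem 1

We use the notation
$$\mu_k=\nabla\mathcal F(\bar x_k),\qquad\bar g_k=\frac1N\sum_j\tilde g_k^j,\qquad\Xi_k=\frac{L^2}N\sum_j\|x_k^j-\bar x_k\|^2,$$
$$Q_k=\frac1N\sum_j\|\tilde g_k^j\|^2,\qquad Q_k^\circ=\frac1N\sum_j\|\tilde g^j_k-\bar g_k\|^2=Q_k-\|\bar g_k\|^2 .$$
Let $\mathbb E_k$ denote expectation conditional on the samples before iteration $k$, and let $\operatorname{av}(Y)=\frac1K\sum_{k<K}\mathbb EY_k$. All iterates have finite second moments, by induction from $\|\tilde g^j\|\le\|g^{jj}\|$.

The first auxiliary lemma uses the momentum-corrected sequence that appears in Yu et al. (2019) and Esfandiari et al. (2021).

**Lemma 2.** Under Assumptions 1, 2(a) and 4,
$$\operatorname{av}(\Xi)\le\frac{\eta^2L^2}{(1-\sqrt\rho)^2}\operatorname{av}(Q^\circ),\qquad\operatorname{av}(\langle\mu,\bar g\rangle)\le\frac{\Delta}{\eta K}+\frac{\eta L}{1-\beta}\operatorname{av}(\|\bar g\|^2).$$

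*Proof.* Collect the agents' vectors as the columns of $X_k$, $V_k$ and $\tilde G_k$, and let $P=I-\frac1N\mathbf 1\mathbf 1^\top$. Unrolling (2) gives
$$V_k=-\alpha\sum_{i<k}\beta^{k-1-i}\tilde G_i,\qquad X_kP=\sum_{i=1}^kV_iP\,\Pi^{k-i}.$$
We have $\|V_iP\Pi^r\|_F\le\rho^{r/2}\|V_iP\|_F$. Applying Young's inequality $\|a*b\|_{\ell^2}\le\|a\|_{\ell^1}\|b\|_{\ell^2}$ twice,
$$\sum_{k<K}\|X_kP\|_F^2\le\frac1{(1-\sqrt\rho)^2}\sum_{k<K}\|V_kP\|_F^2\le\frac{\eta^2}{(1-\sqrt\rho)^2}\sum_{k<K}\|\tilde G_kP\|_F^2 .$$
This is the first claim. In the same way, the average momentum satisfies $\sum_{k<K}\|\bar v_k\|^2\le\eta^2\sum_{k<K}\|\bar g_k\|^2$.

Put $w_k=\bar x_k+\frac\beta{1-\beta}\bar v_k$. Then $w_0=x_0$ and $w_{k+1}=w_k-\eta\bar g_k$. By smoothness,
$$\mathcal F(w_{k+1})\le\mathcal F(w_k)-\eta\langle\mu_k,\bar g_k\rangle+\frac{\eta L\beta}{1-\beta}\|\bar v_k\|\|\bar g_k\|+\frac{\eta^2L}2\|\bar g_k\|^2 .$$
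Sum over $k<K$, apply Cauchy–Schwarz to the mixed term, and use $\frac\beta{1-\beta}+\frac12\le\frac1{1-\beta}$. This gives the second claim. ∎

**Lemma 3.** Let Assumptions 1 and 2(a) hold. With $s=\gamma/N$ and $\tau\in(0,1/64]$,
$$\frac2{1-s}\mathbb E_k\langle\mu_k,\bar g_k\rangle\ge\frac{1-31\tau}\chi\|\mu_k\|^2+\tau\mathbb E_kQ_k-(1+\tau)H(\bar x_k)-\sigma^2-\frac{16\hat\sigma^2+17\Xi_k}{\tau^2}.$$

*Proof.* Condition on the past and drop the index $k$. Define $\phi_j$ with $m=\mu/(1-s)$. We first show that
$$\frac1N\sum_j\mathbb E\phi_j\ge(1-14\tau)s\|m\|^2-\frac{16(\hat\sigma^2+\Xi)}{\tau^2}.\tag{10}$$
This is clear if $m=0$. Otherwise put $r=\tau\|m\|/4$ and $R_1=\{j:L\|x^j-\bar x\|>r\}$. Then $|R_1|\le N\Xi/r^2$.

The number $\mathbb E\phi_j$ depends only on the law of the row $(g^{jl})_{l\in\mathcal N[j]}$, whose entries are independent. We may therefore couple different rows in any way that preserves the law of each row.

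For a sample-smooth problem, use one sample per agent $l$ in all rows, and put $R=R_1$. Adjacent $j,l\notin R$ then satisfy $\|g^{jl}-g^{ll}\|\le2r$.

For a general problem, let $\xi^{jl}=g^{jl}-\nabla f_l(x^j)$ and $p=\min\{1,\sigma^2/r^2\}$. By Markov's inequality, the law of $\xi^{jl}$ is a mixture, with weights $1-p$ and $p$, of a law on the ball of radius $r$ and some other law. Toss one independent coin for each agent $l$, and let it select the component for all the vectors $\xi^{jl}$ with $j\in\mathcal N[l]$. Given the coins, draw all vectors independently. The entries of a row use different coins, so each row has the correct law.

Let $R$ consist of $R_1$ and the agents whose coin selected the second component. Adjacent $j,l\notin R$ satisfy
$$\|g^{jl}-g^{ll}\|\le\|\xi^{jl}\|+\|\xi^{ll}\|+L\|x^j-x^l\|\le4r=\tau\|m\| .$$

In both cases $\mathbb E|R|\le N(\hat\sigma^2+\Xi)/r^2$. Taking expectations in Lemma 1 proves (10).

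Lemma 1 also gives $\frac1N\sum_j\phi_j\ge Q$. Combining this with (10), with weights $\tau$ and $1-\tau$,
$$\frac1N\sum_j\mathbb E\phi_j\ge\tau\mathbb EQ+(1-15\tau)s\|m\|^2-\frac{16(\hat\sigma^2+\Xi)}{\tau^2}.\tag{11}$$
Since $m-\mu=sm$, we have $\frac1N\sum_j\|\nabla f_j(\bar x)-m\|^2=H(\bar x)+s^2\|m\|^2$. Hence
$$\frac1N\sum_j\mathbb E\|g^{jj}-m\|^2\le\sigma^2+(1+\tau)\big(H(\bar x)+s^2\|m\|^2\big)+(1+\tau^{-1})\Xi.\tag{12}$$
The left side of (11) minus that of (12) equals $\frac2{1-s}\mathbb E\langle\mu,\bar g\rangle$. Because $s\le1/2$,
$$(1-15\tau)s-(1+\tau)s^2\ge(1-31\tau)s(1-s).$$
The lemma follows from $s(1-s)\|m\|^2=\|\mu\|^2/\chi$ and $1+\tau^{-1}\le\tau^{-2}$. ∎

*Proof of Theorem 1.* Average Lemma 3 over $k$ and apply Lemma 2. Using $2/(1-s)\le4$, $\|\bar g_k\|^2\le Q_k$ and $Q_k^\circ\le Q_k$, we obtain
$$\frac{1-31\tau}\chi\mathcal E_K\le\frac{4\Delta}{\eta K}+(1+\tau)\bar H_K+\sigma^2+\frac{16\hat\sigma^2}{\tau^2}+\Big[\frac{4\eta L}{1-\beta}+\frac{17\eta^2L^2}{\tau^2(1-\sqrt\rho)^2}-\tau\Big]\operatorname{av}(Q).$$
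By (4), the bracket is at most $\tau/2+17\tau/36-\tau<0$. Finally, $(1+\tau)/(1-31\tau)\le1/(1-32\tau)$. ∎

### A.3 Proof for Theorem 2

Condition on the past and drop the index $k$. Define $\phi_j$ with $m=\mu$, and put $t=\|\mu\|^2$ and $t_0=72(\chi\delta^2+\nu\sigma^2)$. We claim that
$$\frac1N\sum_j\mathbb E\phi_j\ge\frac{t-t_0}{4\nu}-9\Xi.\tag{13}$$
Since $\phi_j\ge0$, we may assume that $t>t_0$.

Let $B=\{l:\|\nabla f_l(\bar x)-\mu\|>\sqrt t/3\}$. Then $|B|\le9N\delta^2/t\le N/(8\chi)\le\gamma/4$. Put $W=[N]\setminus\mathcal N[B]$ and $u=|W|/N$.

For a uniformly random automorphism $\theta$, the set $B\cup\theta B\cup(W\cap\theta W)$ is dominating. By transitivity, each vertex lies in $\theta W$ with probability $u$. Hence $\gamma\le\gamma/2+u^2N$, and so
$$u\ge\sqrt{\gamma/(2N)}\ge(2n)^{-1/2}.$$

At least $N(u-9\Xi/t)$ agents $j\in W$ satisfy $L\|x^j-\bar x\|\le\sqrt t/3$. Fix one of them. The noise in each of its cross-gradients has norm greater than $\sqrt t/3$ with probability at most $9\sigma^2/t\le1/(8\nu)\le1/8$. By independence, none does with probability at least
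$$\Big(1-\frac1{8\nu}\Big)^n\ge e^{-n/(4\nu)}=(en)^{-1/4}.$$
On this event every $l\in\mathcal N(j)$ has $\|g^{jl}-\mu\|\le\|\mu\|$, and hence $\langle g^{jl},\mu\rangle\ge0$. Then $\langle y_j,\mu\rangle\le0$ by (3), and $\phi_j\ge t$ by (5). Therefore
$$\frac1N\sum_j\mathbb E\phi_j\ge(en)^{-1/4}(2n)^{-1/2}\,t-9\Xi\ge(en)^{-3/4}\,t-9\Xi .$$
The inequality $\ln y\le(4/e)y^{1/4}$ at $y=en$ gives $(en)^{-3/4}\ge1/(4\nu)$. This proves (13).

Take the mean of (13) and the bound $\frac1N\sum_j\mathbb E\phi_j\ge\mathbb EQ$. Then subtract $\frac1N\sum_j\mathbb E\|g^{jj}-\mu\|^2\le\sigma^2+2\delta^2+2\Xi$. The result is
$$2\mathbb E\langle\mu,\bar g\rangle\ge\frac{t-t_0}{8\nu}+\frac12\mathbb EQ-\sigma^2-2\delta^2-7\Xi .$$
Average over $k$ and apply Lemma 2. The terms in $\operatorname{av}(Q)$ can be dropped, because
$$\frac{2\eta L}{1-\beta}+\frac{7\eta^2L^2}{(1-\sqrt\rho)^2}\le\frac14+\frac7{64}<\frac12 .$$
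Thus $\mathcal E_K\le16\nu\Delta/(\eta K)+t_0+8\nu\sigma^2+16\nu\delta^2$. The theorem follows from $\nu\le2\chi$. ∎

### A.4 Proof for Proposition 1

Let $\bar\xi_k=\frac1N\sum_j(g_k^{jj}-\nabla f_j(x_k^j))$ and $h_k=\bar g_k-\bar\xi_k$. Then
$$\mathbb E_k\|h_k-\mu_k\|^2\le2\epsilon^2+2\Xi_k,\qquad\mathbb E_k\|\bar g_k\|^2\le2\mathbb E_k\|h_k\|^2+2\sigma^2/N .$$
Since $\mathbb E_k\bar\xi_k=0$, the first bound gives
$$2\mathbb E_k\langle\mu_k,\bar g_k\rangle=2\mathbb E_k\langle\mu_k,h_k\rangle\ge\|\mu_k\|^2+\mathbb E_k\|h_k\|^2-2\epsilon^2-2\Xi_k .$$
By Lemma 2 and $4\eta L\le1-\beta$,
$$\mathcal E_K\le\frac{2\Delta}{\eta K}+\frac{4\eta L\sigma^2}{(1-\beta)N}+2\epsilon^2+2\operatorname{av}(\Xi).$$

Next, write $\tilde g^j_k-\mu_k$ as the sum of $\tilde g_k^j-g_k^{jj}$, of $\nabla f_j(x_k^j)-\nabla f_j(\bar x_k)$, and of the remainder. This gives
$$\mathbb E_kQ_k^\circ\le\frac1N\sum_j\mathbb E_k\|\tilde g_k^j-\mu_k\|^2\le3(\epsilon^2+\Xi_k+\sigma^2+\delta^2).$$
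Put $A=\eta^2L^2/(1-\sqrt\rho)^2\le1/16$. Lemma 2 now yields $\operatorname{av}(\Xi)\le6A(\epsilon^2+\sigma^2+\delta^2)$. Substitute this and use $12A\le1$. ∎

### A.5 Proof for Theorem 3

**Part (a).** Let $S$ be a minimum dominating set. Every vertex outside $S$ has a neighbor in $S$. Every vertex of $S$ has a neighbor outside $S$, since otherwise it could be removed.

Put $a=\min\{\delta,\epsilon/(2\sqrt\chi)\}$, so that $t<\chi a^2$. Let $x_0=0$ and
$$f_i(x)=\frac L2x^2+c_ix,\qquad c_i=\begin{cases}\sqrt t-a\sqrt\chi,&i\in S,\\ \sqrt t+a/\sqrt\chi,&i\notin S.\end{cases}$$
Since $|S|/N=1/(1+\chi)$, the numbers $c_i$ have mean $\sqrt t$ and variance $a^2$. Hence $H\equiv a^2\le\delta^2$.

In dimension one, $\tilde g^j=g^{jj}$ unless some cross-gradient has the opposite sign. In that case
$$|\tilde g^j-g^{jj}|=|g^{jj}|\le a\big(\sqrt\chi+1/\sqrt\chi\big)\le\epsilon .$$
So Assumption 3 holds.

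We have $c_i<0$ on $S$ and $c_i>0$ elsewhere. At $x=0$, every closed neighborhood thus contains gradients of both signs, and the only conflict-free vector is $0$. No agent ever moves, and $|\mathcal F'(0)|^2=t$.

**Part (b).** We first construct a noise law under which the projection points uphill on average. We then embed it in a convex problem.

*Step 1: the noise law.* We find a finitely supported law with mean $\mu\ne0$ and the following two properties.

- Its variance is at most $\min\{32,600/\nu\}\,\|\mu\|^2$.
- If the $n$ inputs of (1) are independent draws from it, then the output $z$ satisfies $\mathbb E\langle z,\mu\rangle<0$.

For $n<100$ we use a skewed two-point law, as in the counterexamples for signSGD (Karimireddy et al., 2019). Take the value $3$ with probability $1/3$, and $-1$ otherwise. The mean is $1/3$ and the variance is $32/9$. The first property holds because $\nu<18$. The output equals the self-gradient when all $n$ signs agree, and is $0$ otherwise. So $\mathbb Ez=(3-2^n)/3^n<0$.

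For $n\ge100$, put $p=3\ln n/n$, $q=1/n$ and $b=1/(2n)$. Note that $p+q\le0.15$. Take the three points
$$A=(1,b),\qquad V=(-1,0),\qquad Z=(0,-1)$$
with probabilities $1-p-q$, $p$ and $q$. The coordinates of the mean satisfy $\frac12\le\mu^{(1)}\le1-q$ and $-q\le\mu^{(2)}\le-b$. Hence $\frac12\le\|\mu\|\le1$. The variance is at most the mean squared distance from $A$, which is at most $5p+3q\le15/\nu$. This gives the first property.

For the second property, recall that $z$ has nonnegative inner product with all $n$ draws. There are three cases.

1. All three points occur. The constraints $z^{(1)}\le0$, $z^{(2)}\le0$ and $z^{(1)}+bz^{(2)}\ge0$ force $z=0$.
2. Exactly $A$ and $V$ occur. Then $z^{(1)}\le0\le z^{(2)}$, so $\langle z,\mu\rangle\le0$. If moreover the self-gradient is $A$, then $z=(0,b)$ and $\langle z,\mu\rangle\le-b^2$. This subcase has probability at least
$$(1-p-q)(1-q)^{n-1}-(1-p)^n\ge0.85/e-n^{-3}\ge0.3 .$$
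3. One of $A$ and $V$ is missing. This has probability at most $(p+q)^n+(1-p)^n\le2n^{-3}$, and here $\langle z,\mu\rangle\le3/2$.

Altogether $\mathbb E\langle z,\mu\rangle\le-0.075\,n^{-2}+3n^{-3}<0$.

*Step 2: the problem.* Rescale the law so that $\|\mu\|^2=t:=\min\{\nu\sigma^2,\epsilon^2\}/600$, and use it as $\mathcal D_i$ for every agent. We take a Huber-type loss, as in the divergence example of Ajalloeian and Stich (2020). For $\ell\ge0$ chosen below, let $x_0=0$ and
$$F_i(x;\zeta)=\psi(\langle\mu,x\rangle)+\langle\zeta-\mu,x\rangle,\qquad\psi'(r)=\min\big\{1,\ (1+L(r+\ell)/t)_+\big\}.$$
Each $F_i(\cdot;\zeta)$ is convex with $L$-Lipschitz gradient, and $\mathcal F(x)=\psi(\langle\mu,x\rangle)$ is bounded below. The variance is at most $\sigma^2$, and $H\equiv0$. Assumption 3 holds because
$$\mathbb E\|\tilde g^j-g^{jj}\|^2\le\mathbb E\|g^{jj}\|^2\le33t\le\epsilon^2 .$$
On the half-space $\langle\mu,x\rangle\ge-\ell$ we have $\nabla F_i(x;\zeta)=\zeta$ and $\nabla\mathcal F(x)=\mu$.

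*Step 3: the trajectory.* Consider the auxiliary run of (1)–(2) in which $g_k^{jl}=\zeta_k^{jl}$ at every step. It does not depend on $\ell$. Let $a_k\in\mathbb R^N$ have entries $-\langle\tilde g_k^j,\mu\rangle$. The vectors $a_k$ are bounded, independent and identically distributed. By Step 1, their entries have positive mean. Unrolling (2) gives
$$\big(\langle\mu,x_k^j\rangle\big)_{j\in[N]}=\eta(1-\beta)\sum_{i=0}^k\beta^i\omega_{k-i},\qquad\omega_k=\sum_{i<k}\Pi^{k-1-i}a_i.\tag{14}$$

Let $\bar a_i$ be the average entry of $a_i$. By Assumption 4, $\omega_k-(\sum_{i<k}\bar a_i)\mathbf 1$ is bounded uniformly in $k$. By the strong law of large numbers, every entry of $\omega_k$ tends to $+\infty$ almost surely. So there is a constant $M\ge0$ such that, with probability at least $1/2$, all entries of all $\omega_k$ are at least $-M$. This constant does not depend on $\alpha$ or $\beta$.

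Set $\ell=\eta_0M$. On the event just described, (14) keeps every auxiliary iterate in the half-space. By induction, the true run then coincides with the auxiliary one. On this event $\|\nabla\mathcal F(\bar x_k)\|^2=t$ for all $k$, and (14) gives $\mathcal F(\bar x_k)\to+\infty$ almost surely. Hence $\mathcal E_K\ge t/2$. ∎

### A.6 Proofs for Corollaries 1 and 2

*Corollary 1.* The step size conditions of the upper bounds involve only $L$, $\beta$, $\rho$ and $\tau$, so one step size serves the whole problem class. Letting $K\to\infty$ gives the following bounds.

- Theorem 1 with $\tau\to0$ gives $\Phi(0,\delta,\infty)\le\chi\delta^2$.
- Theorem 1 with $\tau=1/64$ gives $\Phi=\mathcal O(\chi(\delta^2+\sigma^2))$.
- Theorem 2 gives $\Phi\le104\chi\delta^2+80\nu\sigma^2$ on vertex-transitive graphs.
- Proposition 1 with $\eta\to0$ gives $\Phi\le3\epsilon^2$.

Theorem 3 gives $\Phi\ge\min\{\chi\delta^2,\epsilon^2/4\}$ on every graph, and $\Phi\ge\min\{\nu\sigma^2,\epsilon^2\}/1200$ on regular graphs. Parts (a) and (b) follow at once. Part (c) follows from $\min\{\epsilon^2,a+b\}\le\min\{\epsilon^2,a\}+\min\{\epsilon^2,b\}$ for $a,b\ge0$. ∎

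*Corollary 2.* Here $\bar H_K\le\kappa\mathcal E_K$, so Theorem 1 gives
$$(1-32\tau-\kappa\chi)\,\mathcal E_K\le\frac{4\chi\Delta}{\eta K}.$$
The factor on the left equals $(1-\kappa\chi)/2$, which proves the first claim.

Now let $\kappa\chi>1$. Put $c_i=1-\sqrt{\kappa\chi}$ on a minimum dominating set and $c_i=1+\sqrt{\kappa/\chi}$ elsewhere. Let $f_i(x)=\lambda c_ix^2/2$ with $\lambda=L/\max_i|c_i|$. Then $\mathcal F(x)=\lambda x^2/2$ and $H(x)=\kappa|\mathcal F'(x)|^2$. At $x_0=1$ every closed neighborhood contains gradients of both signs, so CGA never moves. ∎
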